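\documentclass[11pt, reqno]{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{AVERAGE COST CONTROL OF MARKOV PROCESSES WITH AGE-DEPENDENT TRANSITION RATES:\\ AN EXACT CRITERION FOR THE LIMIT VALUE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider controlled Markov processes on a finite state space whose transition rates are continuous functions of the age and the control. The model is weakly communicating, but the rates need not be bounded above or away from zero, so a sojourn may have infinite mean or may never end. We prove that the normalised discounted values converge for every bounded continuous cost if and only if, in each state of the communicating class, the least mean residual sojourn time at age $y$ is of smaller order than the least mean time spent in that state before age $y$ is reached. The same criterion holds for finite horizon values. When it is met, the limit is characterised by the HJB equation, and a deterministic stationary control is average optimal among all history-dependent controls. Such a control may be forced to have sojourn times of infinite mean. There are models in which the ratio of the two times is asymptotically as small as we please and stationary controls are not even nearly optimal.
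\end{abstract}

\section{Introduction}
This paper is about the long-run average cost of a jump process whose rates depend on the current state, on the time already spent there (the age), and on a control that can be changed at any moment. When the rates and costs do not depend on the age, this is a continuous time Markov decision process \cite{GH}. When the action is frozen between jumps, it is a semi-Markov decision process (SMDP); see \cite{FHT}, \cite{Jas} for the average cost theory.

Ghosh and Saha \cite{GS} treated the age-dependent model by passing to an SMDP whose actions are functions of the age. Their main average cost result \cite[Theorems 4.1 and 4.2]{GS} gives a solution of the SMDP optimality equation and a relaxed control which is optimal among stationary controls. It requires a finite state space, continuous data, a bounded cost, total jump rates bounded above and away from zero, and a state that is entered from every other state at a rate bounded away from zero. They left the average cost HJB equation open.

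Lower bounds on the rates exclude simple systems. Suppose that a machine passes cyclically through stages $1,\dots,N$, $N\ge 2$, and that its operator chooses an effort $u\in[0,1]$. Take
\begin{equation}\label{machine}
\lambda_{i,i+1}(y,u)=\frac{\beta_i\,u}{(1+y)^{\gamma}},\qquad \beta_i>0\quad(\text{indices mod }N),
\end{equation}
where $y$ is the age. For $\gamma>0$, a stage becomes harder to finish the longer it lasts. For every $\gamma$ the operator may idle, and idling may be cheap. Mean sojourn times are then unbounded, and some are infinite. Our results show that the normalised values of this system converge for all bounded continuous costs exactly when $\gamma<1$.

We now describe the general result. Let $\underline\lambda_i(y)$ and $\overline\lambda_i(y)$ be the smallest and largest total jump rates available in state $i$ at age $y$, and put
\begin{equation}\label{am}
a_i(y)=\int_0^y\exp\Big\{\int_s^y\underline\lambda_i(z)dz\Big\}ds,\qquad
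m_i(y)=\int_y^\infty\exp\Big\{-\int_y^s\overline\lambda_i(z)dz\Big\}ds.
\end{equation}
Thus $a_i(y)$ is the least mean time spent in $i$, over repeated visits, before age $y$ is reached, and $m_i(y)\in(0,\infty]$ is the least mean time needed to leave $i$ from that age. Assume that the state space is finite, that the rates are continuous, and that the model is weakly communicating with communicating class $C$, in the sense of (B2) below. The process starts at age zero. Theorem \ref{main} states that
\begin{equation}\label{H}
\lim_{y\to\infty}\frac{m_i(y)}{a_i(y)}=0\qquad\text{for every }i\in C
\end{equation}
is necessary and sufficient for each of the following to hold for all bounded continuous costs:
\begin{itemize}
\item the vanishing discount limit of the values exists;
\item the finite horizon values per unit time converge;
\item the upper and lower average cost problems have the same value.
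\end{itemize}
Under \eqref{H} these quantities coincide and a deterministic stationary control attains them. Their common value is the largest constant for which the HJB equation on $C$ has a classical solution $h$ with $h^+=o(a)$. For the usual upper average cost, Theorem \ref{exist} gives a deterministic stationary optimal control under a weaker, Ces\`aro form of \eqref{H}. Condition \eqref{H} holds, for instance, whenever $y\overline\lambda_i(y)\to\infty$ in every state of $C$, whatever the other actions do. It also holds under the hypotheses of \cite{GS}.

A few words on related work are in order. The pair of state and age is a piecewise deterministic process \cite{Davis}, and the closest results known to us are those of Costa and Dufour \cite{CD1}, \cite{CD2} for such processes. They allow general state spaces and unbounded costs, connect the embedded optimality equation with an integro-differential one, and obtain optimal feedback controls by vanishing discount. Their conditions on the data \cite[Assumptions 3.6 and 3.7]{CD2} include geometric ergodicity of the post-jump chain, and a lower bound on the jump rate which bounds the mean sojourn time over all controls. Goreac \cite{Gor} gives sufficient conditions of nonexpansive type for a limit value in a class of switched piecewise deterministic processes. Bandini and Confortola \cite{BC} study age-dependent control on a finite horizon.

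In our setting the embedded equation of \cite{GS} may have no solution, and the minimiser in the HJB equation may fail to be optimal (Example \ref{exnull}). That good stationary controls can drift away without yielding an optimal one is familiar from Fisher and Ross \cite{FR}. We overcome this by superposing nearly optimal controls that act on widely separated ranges of ages. The reduction to an SMDP comes from \cite{Davis} and \cite{GS}. Lemma \ref{embedded} combines Schweitzer's data transformation \cite{Sch} with Bather's argument for communicating systems \cite{Bat}, and Lemma \ref{ode} is a standard dynamic programming argument of the kind used in \cite{Davis}, \cite{CD1}. Widely separated blocks are also a classical device in counterexamples on Abel and Ces\`aro limits; see \cite{BFZ}.

Section 2 sets up the model. Section 3 solves a normalised optimality equation and the HJB equation. Section 4 contains the main theorems and the examples, and Section 5 concludes.

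\section{Mathematical Model and Preliminaries}
Let $S$ be the state space and $U$ the control set. For $i\ne j$ let $\lambda_{ij}:[0,\infty)\times U\to[0,\infty)$ be the transition rates. We put $\lambda_{ii}=0$ and $\lambda_i=\sum_j\lambda_{ij}$. Throughout we assume:

\medskip\noindent\textbf{(B1)}\quad $S$ is finite, $U$ is a compact metric space, and each $\lambda_{ij}$ is continuous.
\medskip

A \emph{cost} is a bounded continuous function $c:S\times[0,\infty)\times U\to\mathbb R$. We write $\|\cdot\|$ for the supremum norm and $\bar c=\sup c$. Functions of $u$ are extended to the set $\mathcal P(U)$ of probability measures on $U$ by integration.

A \emph{rule} is a measurable map $r:[0,\infty)\to\mathcal P(U)$. It is \emph{deterministic} if it takes values in $U$. Its survival function in state $i$ is
\[
Q_i^r(y)=\exp\Big\{-\int_0^y\lambda_i(s,r_s)ds\Big\}.
\]
A continuous function of $(y,u)$ has a minimiser and a maximiser in $u$ that are measurable in $y$. In particular the continuous functions $\underline\lambda_i=\min_u\lambda_i$ and $\overline\lambda_i=\max_u\lambda_i$ are realised by deterministic rules, which we call the \emph{slowest} and the \emph{fastest} rule. Let $G_i$ be the survival function of the slowest rule. Then $a_i(y)=G_i(y)^{-1}\int_0^yG_i\ge y$. Since $Q_i^r/G_i$ is nonincreasing,
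\begin{equation}\label{Qa}
Q_i^r(y)\,a_i(y)\le\int_0^yQ_i^r(s)ds\qquad\text{for every rule }r.
\end{equation}

The process starts at time $T_0=0$ with age zero. An \emph{admissible control} $\bv$ selects at each jump time $T_n$ a rule $r^n$, with $r^n_y$ jointly measurable in $y$ and the history up to $T_n$. Given this history, with $X_{T_n}=i$ and $r^n=r$,
\[
\PP(T_{n+1}-T_n\in dy,\ X_{T_{n+1}}=j)=Q_i^r(y)\lambda_{ij}(y,r_y)dy,
\]
and $T_{n+1}=\infty$ with probability $Q_i^r(\infty)$. On $[T_n,T_{n+1})$ the state is $X_t=X_{T_n}$, the age is $Y_t=t-T_n$, and the action is $U_t=r^n_{Y_t}$. Time-dependent Markov controls are included. A \emph{stationary} control $\bu$ uses the same rule $\bu(i,\cdot)$ at every visit to $i$.

Let $\Lambda$ be the maximum of the $\lambda_i$ over $[0,1]\times U$. Each sojourn exceeds $1$ with conditional probability at least $e^{-\Lambda}$. Hence $\E e^{-\alpha T_n}\to0$ geometrically for each $\alpha>0$, and there is no explosion.

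Call $(i,j)$ an \emph{edge} if $\lambda_{ij}$ is not identically zero. Our second standing assumption is weak communication:

\medskip\noindent\textbf{(B2)}\quad There is a set $C\subset S$ with at least two elements such that no edge leaves $C$, every state of $C$ can be reached from every other along edges, and $\sup_{\bv}\PP_i^{\bv}(X_t\notin C)\to0$ as $t\to\infty$ for every $i\in S$.
\medskip

\noindent The last requirement is void if $C=S$. Note that an edge need only be usable at some age and under some action.

For $\alpha,T>0$ define
\[
J_\alpha^{\bv}(i)=\E_i^{\bv}\int_0^\infty e^{-\alpha t}c(X_t,Y_t,U_t)dt,\qquad
\bar J_T^{\bv}(i)=\frac1T\,\E_i^{\bv}\int_0^Tc(X_t,Y_t,U_t)dt,
\]
and let $V_\alpha(i)$ and $\bar V_T(i)$ be their infima over admissible controls. The \emph{average cost} of $\bv$ is $\limsup_{T\to\infty}\bar J_T^{\bv}(i)$. A control is \emph{average optimal} if it minimises this over all admissible controls for every $i$. From $\alpha J_\alpha^{\bv}=\int_0^\infty\alpha^2Te^{-\alpha T}\bar J_T^{\bv}dT$ we get
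\begin{equation}\label{abel}
\begin{gathered}
\liminf_{T\to\infty}\bar J_T^{\bv}\le\liminf_{\alpha\to0}\alpha J_\alpha^{\bv}\le\limsup_{\alpha\to0}\alpha J_\alpha^{\bv}\le\limsup_{T\to\infty}\bar J_T^{\bv},\\
\liminf_{T\to\infty}\bar V_T\le\liminf_{\alpha\to0}\alpha V_\alpha .
\end{gathered}
\end{equation}
Conversely, since $c$ is bounded, Karamata's Tauberian theorem \cite[Section XIII.5]{Fel} shows that $\alpha J_\alpha^{\bv}(i)\to\rho$ implies $\bar J_T^{\bv}(i)\to\rho$.

If $f(i,\cdot)$ is $C^1$ for each $i$, put
\[
\cA f(i,y,u)=\frac{\partial f}{\partial y}(i,y)+\sum_j\lambda_{ij}(y,u)[f(j,0)-f(i,y)].
\]
Since $Y_t\le t$, only bounded rates and bounded values of $f$ and $\cA f$ occur on a finite horizon. Thus Dynkin's formula
\begin{equation}\label{dynkin}
\E_i^{\bv}f(X_T,Y_T)=f(i,0)+\E_i^{\bv}\int_0^T\cA f(X_t,Y_t,U_t)dt
\end{equation}
holds without any growth condition. The first lemma explains the role of $a_i$.

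\begin{lem}\label{verif}
Let $h:C\times[0,\infty)\to\mathbb R$ be $C^1$ in $y$, with $\cA h+c\ge g$ on $C\times[0,\infty)\times U$ for a constant $g$. Suppose that $\eta\ge0$ and $\limsup_{y\to\infty}h(i,y)/a_i(y)\le\eta$ for all $i\in C$. Then $\liminf_{T\to\infty}\bar V_T(i)\ge g-\eta$ for all $i\in C$.
\end{lem}
\begin{proof}
Write $a(i,y)=a_i(y)$. As $a_i(0)=0$ and $a_i'=1+\underline\lambda_ia_i$, we have $\cA a\le1$. So $\E_i^{\bv}a(X_T,Y_T)\le T$ for every $\bv$. Given $\eps>0$, there is a constant $K$ with $h\le(\eta+\eps)a+K$. By \eqref{dynkin},
\[
T\bar J_T^{\bv}(i)\ge gT+h(i,0)-\E_i^{\bv}h(X_T,Y_T)\ge(g-\eta-\eps)T+h(i,0)-K.\qedhere
\]
\end{proof}

The next lemma disposes of initial states outside $C$.

\begin{lem}\label{transient}
For every $i\in S$, as $T\to\infty$ and $\alpha\to0$,
\[
\bar V_T(i)\ge\min_{j\in C}\bar V_T(j)-o(1),\qquad \alpha V_\alpha(i)\ge\min_{j\in C}\alpha V_\alpha(j)-o(1).
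\]
If $\bu$ is stationary and $\bar J_T^{\bu}(j)\to\rho$ for all $j\in C$, then this holds for all $j\in S$.
\end{lem}
\begin{proof}
Let $\sigma$ be the entrance time into $C$. On $\{\sigma\le t\}$, shifting the path by $\sigma$ changes its average cost over $[0,T]$ by at most $2\|c\|t/T$, and its normalised discounted cost by at most $2\|c\|\alpha t$. Given the history up to $\sigma$, the shifted path starts in $C$ at age zero and is governed by an admissible control. This is the original control if that is stationary. By (B2), $\PP_i^{\bv}(\sigma>t)\to0$ uniformly in $\bv$. The assertions follow by taking first $T\to\infty$ or $\alpha\to0$, and then $t\to\infty$.
\end{proof}

We use the following form of the Dvoretzky--Wald--Wolfowitz theorem \cite{DWW}, \cite{Bal}. If $I$ is a compact interval, $F:I\times U\to\mathbb R^2$ is continuous and $r$ is a rule, then there is a measurable $d:I\to U$ with $\int_IF(y,d_y)dy=\int_IF(y,r_y)dy$.

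\begin{lem}\label{mix}
Fix $i\in S$ and a continuous $\ell:[0,\infty)\times U\to\mathbb R$. Let $r^1,r^2,\dots$ be rules and let $w_k\ge0$ with $\sum_kw_k=1$. There is a deterministic rule $d$ such that, both for $\phi=1$ and for $\phi=\ell$,
\[
\sup_{R>0}\Big|\int_0^RQ_i^d(y)\phi(y,d_y)dy-\sum_kw_k\int_0^RQ_i^{r^k}(y)\phi(y,r^k_y)dy\Big|\le4 .
\]
\end{lem}
\begin{proof}
Put $Q=\sum_kw_kQ_i^{r^k}$ and $r_y=Q(y)^{-1}\sum_kw_kQ_i^{r^k}(y)r_y^k$. Then $Q(y)=1-\int_0^yQ(s)\lambda_i(s,r_s)ds$, so $Q=Q_i^r$. The sum in the statement equals $\int_0^RQ(y)\phi(y,r_y)dy$.

Let $L(y)=\max_u|\ell(y,u)|$ and $\eps_n=2^{-n}/(1+\int_n^{n+1}L)$ for $n\ge0$. Divide $[n,n+1]$ into finitely many intervals $I$ with $\int_I(\overline\lambda_i+L)\le\eps_n$. On each of them choose $d$ by the theorem just quoted, with $F=(\lambda_i,Q\ell)$. The integrated jump rates of $d$ and $r$ agree at the division points. Hence $|Q_i^d-Q|\le\eps_n$ on $[n,n+1]$, which settles the case $\phi=1$.

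For $\phi=\ell$, replacing $Q_i^d$ by $Q$ causes an error of at most $\sum_n\eps_n\int_n^{n+1}L\le2$. After this replacement only the interval containing $R$ contributes to the difference, and it contributes at most $2$.
\end{proof}

\section{The Optimality Equations}
In this section we fix a cost $c$, work on $C$, and assume in addition:

\medskip\noindent\textbf{(B3)}\quad $m_i(0)<\infty$ for every $i\in C$.
\medskip

\noindent This says that each state of $C$ has at least one rule with finite mean sojourn time. It follows from \eqref{H}, since $m_i$ is either finite everywhere or infinite everywhere. Put
\[
\tau(i,r)=\int_0^\infty Q_i^r(y)dy,\qquad p_{ij}(r)=\int_0^\infty Q_i^r(y)\lambda_{ij}(y,r_y)dy,
\]
and let $\cR_i=\{r:\tau(i,r)<\infty\}$. For $r\in\cR_i$ put
\[
\varphi(i,r)=\int_0^\infty Q_i^r(y)c(i,y,r_y)dy .
\]
The set $\cR_i$ contains the fastest rule, and membership is not affected by changing a rule on a bounded interval. For $r\in\cR_i$ we have $\sum_jp_{ij}(r)=1$ and $\tau(i,r)\ge e^{-\Lambda}$. As $\tau$ may be unbounded, we use the optimality equation in the normalised form
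\begin{equation}\label{acoe}
\rho=\Phi_i(x):=\inf_{r\in\cR_i}\frac{\varphi(i,r)+\sum_jp_{ij}(r)x_j-x_i}{\tau(i,r)},\qquad i\in C.
\end{equation}

\begin{lem}\label{embedded}
Under (B1)--(B3), equation \eqref{acoe} has a solution $(\rho,x)$ with $\max_ix_i=0$ and $\inf c\le\rho\le\bar c$. For every $i\in C$,
\begin{equation}\label{ratio}
\rho=\inf_{\bu}\ \limsup_{n\to\infty}\frac{\E_i^{\bu}\int_0^{T_n}c(X_t,Y_t,U_t)dt}{\E_i^{\bu}T_n},
\end{equation}
where $\bu$ ranges over the stationary controls with $\bu(j,\cdot)\in\cR_j$ for all $j\in C$.
\end{lem}
\begin{proof}
Let $\eta=e^{-\Lambda}$. The map $x\mapsto x+\eta\Phi(x)$ is monotone and commutes with the addition of constants, so it is nonexpansive. For $\beta>0$, the contraction $x\mapsto(x+\eta\Phi(x))/(1+\eta\beta)$ has a fixed point $x^\beta$, and $\beta x^\beta=\Phi(x^\beta)$. Looking at a largest and a smallest coordinate gives $\inf c\le\beta x_i^\beta\le\bar c$ for all $i$.

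Let $r^i\in\cR_i$ use a measure of full support on $U$ up to a large age and the fastest rule afterwards. Then $p_{ij}(r^i)>0$ for every edge $(i,j)$. Put $z_i^\beta=\max_kx_k^\beta-x_i^\beta\ge0$. Testing $\Phi_i(x^\beta)\ge-\|c\|$ with $r^i$ gives
\[
p_{ij}(r^i)\,z_j^\beta\le z_i^\beta+2\|c\|\,\tau(i,r^i).
\]
One coordinate of $z^\beta$ vanishes, so by (B2) the vectors $z^\beta$ are bounded uniformly in $\beta$. Along a sequence $\beta\to0$ we have $-z^\beta\to x$ and $\beta\max_kx_k^\beta\to\rho$. Since $\Phi$ is continuous and invariant under the addition of constants, \eqref{acoe} follows.

For $\bu$ as in \eqref{ratio}, let $\Delta(j)=\varphi(j,r)-\rho\tau(j,r)+\sum_kp_{jk}(r)x_k-x_j$ with $r=\bu(j,\cdot)$. Then
\[
\E_i^{\bu}\int_0^{T_n}c\,dt-\rho\,\E_i^{\bu}T_n=\sum_{k<n}\E_i^{\bu}\Delta(X_{T_k})+x_i-\E_i^{\bu}x_{X_{T_n}}.
\]
By \eqref{acoe}, $\Delta\ge0$ for every such $\bu$, and for each $\eps>0$ some $\bu$ has $\Delta\le\eps\tau$ in every state. As $\E_i^{\bu}T_n\to\infty$, this proves \eqref{ratio}.
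\end{proof}

The quotient in \eqref{ratio} is the criterion used in \cite{GS}. Fix $(\rho,x)$ as in the lemma and set
\[
\ell_i(y,u)=c(i,y,u)-\rho+\sum_j\lambda_{ij}(y,u)x_j,\qquad\text{so that}\quad|\ell_i|\le2\|c\|+\|x\|\lambda_i .
\]
For a fixed $i$ and $\eps\ge0$ consider the equation
\begin{equation}\label{odeeq}
w'(y)+\min_{u\in U}\{\ell_i(y,u)-\lambda_i(y,u)w(y)\}=\eps .
\end{equation}
The minimum is continuous in $(y,w)$ and Lipschitz in $w$, locally uniformly in $y$. So exactly one $C^1$ solution on $[0,\infty)$ passes through each point. For every solution $w$ and every rule $r$,
\begin{equation}\label{ineq}
(Q_i^rw)'(y)\ge-Q_i^r(y)\,[\ell_i(y,r_y)-\eps]\qquad\text{a.e.},
\end{equation}
with equality if $r$ attains the minimum in \eqref{odeeq}. Define
\[
W_\eps(y)=\inf_{r\in\cR_i}\frac1{Q_i^r(y)}\int_y^\infty Q_i^r(s)[\ell_i(s,r_s)-\eps]ds\ \in[-\infty,\infty).
\]

\begin{lem}\label{ode}
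If $W_\eps(0)>-\infty$, then $W_\eps$ is finite and is a $C^1$ solution of \eqref{odeeq}.
\end{lem}
\begin{proof}
Let $y<z$. The parts of a rule before and after age $z$ can be chosen independently. Hence
\[
W_\eps(y)=\inf_r\frac1{Q_i^r(y)}\Big\{\int_y^zQ_i^r(s)[\ell_i(s,r_s)-\eps]ds+Q_i^r(z)W_\eps(z)\Big\}.
\]
Taking $y=0$ shows that $W_\eps(z)$ is finite. Let $w$ solve \eqref{odeeq} with $w(z)=W_\eps(z)$. By \eqref{ineq} and its case of equality, the right hand side above equals $w(y)$. Thus $W_\eps=w$ on $[0,z]$, and $z$ is arbitrary.
\end{proof}

\begin{thm}\label{hjbthm}
Assume (B1)--(B3) and let $(\rho,x)$ be as in Lemma \ref{embedded}. The HJB equation
\begin{equation}\label{hjb}
\rho=\frac{\partial h}{\partial y}(i,y)+\min_{u\in U}\Big[c(i,y,u)+\sum_j\lambda_{ij}(y,u)\{h(j,0)-h(i,y)\}\Big]
\end{equation}
has a solution on $C\times[0,\infty)$ which is $C^1$ in $y$ and satisfies
\begin{equation}\label{hbound}
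h(i,0)=x_i,\qquad h(i,y)\le(\bar c-\rho)\,m_i(y).
\end{equation}
\end{thm}
\begin{proof}
Let $h(i,\cdot)$ solve \eqref{odeeq} with $\eps=0$ and $h(i,0)=x_i$. These equations together are \eqref{hjb}. By \eqref{acoe}, $W_0(0)\ge x_i$, so $W_0$ solves the same equation by Lemma \ref{ode}. Solutions cannot cross, so $h(i,\cdot)\le W_0$. Since $x\le0$ we have $\ell_i\le\bar c-\rho$, and the fastest rule gives $W_0\le(\bar c-\rho)m_i$.
\end{proof}

\begin{rem}
Without a growth restriction, \eqref{hjb} can be integrated from $y=0$ for any constant on the left. The content of Theorem \ref{hjbthm} is the bound \eqref{hbound}, which under \eqref{H} allows us to apply Lemma \ref{verif}.
\end{rem}

\begin{rem}\label{recover}
The hypotheses of \cite[Theorem 4.2]{GS} include (B1), bounds $0<\lambda_*\le\lambda_i\le\lambda^*<\infty$, and $\lambda_{i0}\ge\delta>0$ for $i\ne0$. Then (B2) holds with $C$ the set of states reachable from $0$, and \eqref{H} holds because $m_i\le1/\lambda_*$. Every rule has $\tau\le1/\lambda_*$, so \eqref{acoe} is equivalent to their equation
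\begin{equation}\label{old}
x_i=\inf_{r\in\cR_i}\Big[\varphi(i,r)+\sum_jp_{ij}(r)x_j-\rho\tau(i,r)\Big].
\end{equation}
On $S\setminus C$ the right hand side is a contraction in the remaining coordinates, since $p_{i0}\ge\delta/\lambda^*$. So the solution extends to $S$, and their theorem is recovered. Moreover, \eqref{old} says that $W_0(0)=x_i$ in every state, and $|W_0|\le2\|c\|/\lambda_*+\|x\|$. By the proof of Lemma \ref{ode}, these functions form a bounded classical solution of \eqref{hjb} on $S\times[0,\infty)$.
\end{rem}

\section{Infinite Horizon Average Cost}
Define
\[
\theta=\max_{i\in C}\ \limsup_{y\to\infty}\frac{m_i(y)}{a_i(y)}\in[0,\infty],\qquad
\vartheta(y)=\min\Big\{1,\max_{i\in C}\frac{m_i(y)}{a_i(y)}\Big\}.
\]
Both depend on the rates only, and \eqref{H} means $\theta=0$.

Until the end of the proof of Theorem \ref{exist} we assume (B3) and keep the notation of Section 3. For $i\in C$ and an arbitrary rule $r$ put
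\[
\tau_R(i,r)=\int_0^RQ_i^r(y)dy,\qquad D_R(i,r)=\int_0^RQ_i^r(y)\ell_i(y,r_y)dy-x_i .
\]
Then
\begin{equation}\label{Dbound}
|D_R(i,r)|\le2\|c\|\,\tau_R(i,r)+2\|x\| .
\end{equation}
For $r\in\cR_i$ the limit $D(i,r)=\lim_{R\to\infty}D_R(i,r)$ exists, and \eqref{acoe} reads
\begin{equation}\label{acoe2}
\inf_{r\in\cR_i}\frac{D(i,r)}{\tau(i,r)}=0 .
\end{equation}
This infimum need not be attained. The following lemma shows that it is always attained asymptotically, once rules of infinite mean are admitted.

\begin{lem}\label{key}
Under (B1)--(B3), for each $i\in C$ there is a deterministic rule $d$ with $D_R(i,d)/\tau_R(i,d)\to0$ as $R\to\infty$.
\end{lem}
\begin{proof}
We suppress $i$. Note that $W_\eps(0)=x_i+\inf_{\cR_i}(D-\eps\tau)$.

\medskip\noindent\emph{Case 1: $W_\eps(0)>-\infty$ for some $\eps>0$.} Then $D-\eps\tau$ is bounded below on $\cR_i$, so $\tau$ is bounded along a minimising sequence for \eqref{acoe2}. Hence $\inf D=0$, that is, $W_0(0)=x_i$. Lemma \ref{ode} applies to $W_0$ and to $W_\eps$. Let $d$ be a deterministic rule attaining the minimum in the equation for $W_0$. By \eqref{ineq},
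\[
\big(Q^d(W_0-W_\eps)\big)'\le-\eps Q^d .
\]
As $W_0\ge W_\eps$, integration gives $\eps\tau(d)\le W_0(0)-W_\eps(0)$. So $d\in\cR_i$ and $D(d)\ge0$. The equality in \eqref{ineq} also gives $D_R(d)=-Q^d(R)W_0(R)$. To conclude that $D(d)=0$ it suffices to prove
\begin{equation}\label{transv}
\limsup_{R\to\infty}Q^d(R)W_0(R)\ge0 .
\end{equation}

Suppose first that $\int_0^\infty G<\infty$. For every rule $r$ and $s\ge R$ we have $Q^r(s)/Q^r(R)\le G(s)/G(R)$. Together with $Q^d\le G$, this yields
\[
Q^d(R)|W_0(R)|\le2\|c\|\int_R^\infty G+\|x\|G(R)\longrightarrow0 .
\]

Suppose next that $\int_0^\infty G=\infty$. Applying \eqref{ineq} to the slowest rule gives
\[
G(R)W_0(R)\ge-2\|x\|-2\|c\|\int_0^RG .
\]
Hence $W_0\ge-Ka$ on $[1,\infty)$ for some constant $K$. The function $1/a$ is the derivative of $\log\int_0^yG$, so it is not integrable on $[1,\infty)$, whereas $Q^d$ is. Therefore $\liminf_{R\to\infty}Q^d(R)a(R)=0$, and \eqref{transv} follows.

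\medskip\noindent\emph{Case 2: $W_\eps(0)=-\infty$ for every $\eps>0$.} Since $D\ge0$, for every $\eps>0$ there are rules in $\cR_i$ with $D\le\eps\tau$ and $\tau$ arbitrarily large. Put $R_0=1$. For $k\ge1$ choose first $r^k\in\cR_i$ such that
\[
t_k:=\tau(r^k)\ge2^kR_{k-1},\qquad 0\le D(r^k)\le2^{-k}t_k,
\]
and then $R_k\ge R_{k-1}+1$ such that $|D_R(r^k)|\le2^{1-k}t_k$ for all $R\ge R_k$.

Let $K=2\|c\|+2\|x\|$ and $R\in[R_{n-1},R_n)$. Use the choice of $R_k$ for $k<n$, and \eqref{Dbound} with $\tau_R(r^k)\le\min\{t_k,R\}$ for $k\ge n$. This gives
\[
\frac{|D_R(r^k)|}{t_k}\le\begin{cases}2^{1-k},&k<n,\\ K,&k=n,\\ K2^{-k},&k>n.\end{cases}
\]
Take weights $w_k=(Zt_k)^{-1}$, where $Z=\sum_k1/t_k<\infty$. Then $\sum_kw_kD_R(r^k)$ is bounded in $R$. On the other hand, by monotone convergence, $\sum_kw_k\tau_R(r^k)\to\sum_kZ^{-1}=\infty$. Lemma \ref{mix} provides a deterministic rule $d$ for which $D_R(d)$ is bounded and $\tau_R(d)\to\infty$.
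\end{proof}

To pass from one sojourn to the whole process, put
\[
\hat\tau_\alpha(i,r)=\int_0^\infty\alpha e^{-\alpha R}\tau_R(i,r)dR,\qquad
\hat D_\alpha(i,r)=\int_0^\infty\alpha e^{-\alpha R}D_R(i,r)dR .
\]

\begin{lem}\label{sum}
Let $i\in C$, $\alpha>0$ and $\eps\ge0$. If every rule used by $\bv$ in a state of $C$ satisfies $\hat D_\alpha\ge-\eps\hat\tau_\alpha$, then $\alpha J_\alpha^{\bv}(i)\ge\rho+\alpha x_i-\eps$. If every such rule satisfies $\hat D_\alpha\le\eps\hat\tau_\alpha$, then $\alpha J_\alpha^{\bv}(i)\le\rho+\alpha x_i+\eps$.
\end{lem}
\begin{proof}
By Fubini's theorem,
\[
\hat\tau_\alpha(j,r)=\int_0^\infty e^{-\alpha y}Q_j^r(y)dy,\qquad
\hat D_\alpha(j,r)=\int_0^\infty e^{-\alpha y}Q_j^r(y)\ell_j(y,r_y)dy-x_j .
\]
So $e^{-\alpha T_n}\hat D_\alpha(X_{T_n},r^n)$ is the conditional expectation, given the history up to $T_n$, of
\[
\int_{T_n}^{T_{n+1}}e^{-\alpha t}(c-\rho)dt+e^{-\alpha T_{n+1}}x_{X_{T_{n+1}}}-e^{-\alpha T_n}x_{X_{T_n}},
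\]
with the convention $e^{-\infty}=0$. Similarly $e^{-\alpha T_n}\hat\tau_\alpha(X_{T_n},r^n)$ is the conditional expectation of $\int_{T_n}^{T_{n+1}}e^{-\alpha t}dt$. Summation gives
\[
\sum_n\E_i^{\bv}e^{-\alpha T_n}\hat D_\alpha(X_{T_n},r^n)=J_\alpha^{\bv}(i)-\frac\rho\alpha-x_i,\qquad
\sum_n\E_i^{\bv}e^{-\alpha T_n}\hat\tau_\alpha(X_{T_n},r^n)=\frac1\alpha,
\]
and both claims follow.
\end{proof}

\begin{thm}\label{exist}
Assume (B1)--(B3). Let $c$ be a cost and let $\rho$ be given by \eqref{ratio}.
\begin{enumerate}
\item[(i)] There is a deterministic stationary control $\bu^*$ with $\lim_{T\to\infty}\bar J_T^{\bu^*}(i)=\rho$ for all $i\in S$.
\item[(ii)] The control $\bu^*$ is average optimal among all admissible controls if
\begin{equation}\label{Hweak}
\liminf_{L\to\infty}\frac1L\int_0^L\vartheta(y)dy=0 .
\end{equation}
\item[(iii)] If $\theta<\infty$, then $\liminf_{T\to\infty}\bar V_T(i)\ge\rho-\theta(\bar c-\rho)$ for all $i\in S$.
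\end{enumerate}
\end{thm}
\begin{proof}
(i) In each state of $C$ let $\bu^*$ use the rule of Lemma \ref{key}. Elsewhere let it use a fixed action. Given $\eps>0$, these rules satisfy $|D_R|\le\eps\tau_R$ for large $R$, and hence $|\hat D_\alpha|\le\eps\hat\tau_\alpha+O(\alpha)$. Since $\hat\tau_\alpha\ge e^{-1-\Lambda}$ for $\alpha\le1$, we get $\hat D_\alpha/\hat\tau_\alpha\to0$. Lemma \ref{sum} gives $\alpha J_\alpha^{\bu^*}(i)\to\rho$ on $C$. The Tauberian theorem and Lemma \ref{transient} complete the proof of (i).

(ii) Let $i\in C$ and let $r$ be any rule. By \eqref{ineq}, \eqref{hbound} and \eqref{Qa},
\[
D_R(i,r)\ge-Q_i^r(R)h(i,R)\ge-2\|c\|\,\frac{m_i(R)}{a_i(R)}\,\tau_R(i,r).
\]
Since $x_i\le0$, we also have $D_R\ge-2\|c\|\tau_R-\|x\|(1-Q_i^r(R))$. Here $1-Q_i^r(R)\le e^\Lambda\tau_R$: for $R\le1$ the left side is at most $\Lambda\tau_R$, and for $R\ge1$ we have $\tau_R\ge e^{-\Lambda}$. Thus, with $K=2\|c\|+e^\Lambda\|x\|$,
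\[
D_R(i,r)\ge-K\vartheta(R)\,\tau_R(i,r).
\]
The function $R\mapsto\tau_R$ is increasing, concave and zero at the origin. So $\tau_R\le(1+\alpha R)\tau_{1/\alpha}\le e(1+\alpha R)\hat\tau_\alpha$, and therefore
\[
\hat D_\alpha\ge-eK\omega(\alpha)\hat\tau_\alpha,\qquad\text{where}\quad\omega(\alpha)=\int_0^\infty e^{-s}(1+s)\vartheta(s/\alpha)ds .
\]
By Lemma \ref{sum}, $\alpha V_\alpha(i)\ge\rho+\alpha x_i-eK\omega(\alpha)$ for all $i\in C$.

Choose $L_n\to\infty$ with $\delta_n=L_n^{-1}\int_0^{L_n}\vartheta\to0$, and put $\alpha_n=1/(L_n\sqrt{\delta_n})$. Then $\alpha_n^{-2}=L_n\int_0^{L_n}\vartheta\to\infty$, because $\vartheta>0$. Splitting the integral at $s=\delta_n^{-1/2}$ gives
\[
\omega(\alpha_n)\le\sqrt{\delta_n}+\int_{\delta_n^{-1/2}}^\infty e^{-s}(1+s)ds\longrightarrow0 .
\]
With Lemma \ref{transient} we obtain $\liminf_n\alpha_nV_{\alpha_n}(i)\ge\rho$ for all $i\in S$. By \eqref{abel}, every admissible control has average cost at least $\rho$.

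(iii) Apply Lemma \ref{verif} to the function $h$ of Theorem \ref{hjbthm}, with $g=\rho$ and $\eta=\theta(\bar c-\rho)$. Then use Lemma \ref{transient}.
\end{proof}

We turn to the converse, where (B3) is not assumed. The cost constructed below pays a reward at certain ages and takes it back at later ones. When \eqref{H} fails, the amount not yet taken back can be of the order of the horizon.

\begin{lem}\label{converse}
Assume (B1) and (B2), suppose that \eqref{H} fails, and fix $i_0\in C$. There are a cost $c$, independent of the action, and a stationary control $\bu$ such that
\[
\liminf_{\alpha\to0}\alpha J_\alpha^{\bu}(i_0)<0,\qquad
\limsup_{\alpha\to0}\alpha V_\alpha(i_0)\ge0,\qquad
\limsup_{T\to\infty}\bar V_T(i_0)\ge0 .
\]
\end{lem}
\begin{proof}
\emph{Step 1: the control.} For a stationary $\bu$, let $Q_j$ be its survival function in state $j$ and put $M(R)=\sum_{j\in C}\int_0^RQ_j$. We construct $\bu$, a number $\eta>0$, and intervals $[b_k,b_k']$ with $1\le b_k\to\infty$, such that:
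\begin{enumerate}
\item[(P1)] $p_{jl}(\bu(j,\cdot))>0$ for every edge $(j,l)$ in $C$;
\item[(P2)] at ages in $[b_k,b_k']$, the fastest rule is used in every state of $C$;
\item[(P3)] $M(b_k')-M(b_k)\ge\eta M(b_k')$.
\end{enumerate}
Up to a sufficiently large age $b_0'$ we use a measure of full support on $U$, which ensures (P1). If $m_j\equiv\infty$ for some $j\in C$, we use the fastest rules beyond $b_0'$. Then $M(\infty)=\infty$, and the intervals can be chosen with $\eta=1/2$.

Otherwise all $m_j$, $j\in C$, are finite, and there are $i\in C$ and $\delta>0$ with $m_i(y)>\delta a_i(y)$ for arbitrarily large $y$. Since $m_i(y)/a_i(y)\le\int_y^\infty G_i\big/\int_0^yG_i$, we must have $\int_0^\infty G_i=\infty$. In the states $j\ne i$ we use the fastest rules beyond $b_0'$, so their contribution to $M$ is bounded.

In state $i$ we proceed inductively. From age $b_{k-1}'$ use the slowest rule. As long as it is used, $Q_i(y)a_i(y)$ is a positive constant times $\int_0^yG_i$. It therefore tends to infinity and differs from $M(y)$ by a bounded amount. So there is $b_k>b_{k-1}'+1$ with $Q_i(b_k)m_i(b_k)>\frac\delta2M(b_k)$. At $b_k$ switch to the fastest rule. If kept forever, this would add $Q_i(b_k)m_i(b_k)$ to $M$. Hence there is a finite $b_k'$ with $M(b_k')\ge(1+\delta/2)M(b_k)$, and (P3) holds with $\eta=\delta/(2+\delta)$.

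In both cases $M(\infty)=\infty$.

\medskip\noindent\emph{Step 2: discounted visits.} Write $J_\alpha^{\bv}[g]$ for the discounted cost from $i_0$ when the cost is a function $g(j,y)$. Let $n_j(\alpha)=\alpha\,\E_{i_0}^{\bu}\sum_ne^{-\alpha T_n}\mathbf 1\{X_{T_n}=j\}$. Then
\begin{equation}\label{visits}
\alpha J_\alpha^{\bu}[g]=\sum_{j\in C}n_j(\alpha)\int_0^\infty e^{-\alpha y}Q_j(y)g(j,y)dy .
\end{equation}
For an edge $(j,l)$ and $\alpha\le1$ we have $n_l(\alpha)\ge n_j(\alpha)\int_0^\infty e^{-y}Q_j(y)\lambda_{jl}(y,\bu(j,y))dy$. By (P1) and (B2), there is $\beta>0$ with $\min_Cn_j(\alpha)\ge\beta\max_Cn_j(\alpha)$ for all $\alpha\le1$.

Put $\hat M(\alpha)=\int_0^\infty\alpha e^{-\alpha R}M(R)dR$. Taking $g=1$ in \eqref{visits} shows that $\beta\le n_j(\alpha)\hat M(\alpha)\le1/\beta$. Now $\hat M(\alpha)\to\infty$ as $\alpha\to0$. Also $\hat M(\alpha)\le M(1/\alpha)$ by Jensen's inequality, since $M$ is concave. Hence, for $j\in C$ and $\alpha\le1$,
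\begin{equation}\label{nj}
n_j(\alpha)\ge\frac{\beta}{M(1/\alpha)},\qquad\lim_{\alpha\to0}n_j(\alpha)=0 .
\end{equation}

\medskip\noindent\emph{Step 3: one interval.} Fix $k$. By (P3) there is $j\in C$ with
\[
q:=\int_{b_k}^{b_k'}Q_j\ge\frac{\eta M(b_k')}{|C|}.
\]
Let $\zeta(y)=q^{-1}\int_{b_k}^yQ_j$. On $\{j\}\times[b_k,b_k']$ define
\[
c_k(j,y)=-\sin2\pi\zeta(y),\qquad f_k(j,y)=\frac{q\,(1-\cos2\pi\zeta(y))}{2\pi Q_j(y)},
\]
and let both functions vanish elsewhere. Then $c_k$ is continuous and $f_k\ge0$. By (P2), $f_k$ is $C^1$ in $y$, with $f_k'=\overline\lambda_jf_k-c_k$. Thus $\cA f_k+c_k=(\overline\lambda_j-\lambda_j)f_k\ge0$. By \eqref{dynkin}, for every admissible $\bv$ and all $T,\alpha>0$,
\begin{equation}\label{debt}
\E_{i_0}^{\bv}\int_0^Tc_k(X_t,Y_t)dt\ge-\|f_k\|,\qquad J_\alpha^{\bv}[c_k]\ge-\|f_k\| .
\end{equation}
The second inequality is the first one integrated against $\alpha e^{-\alpha T}dT$.

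Let $y(\cdot)$ be the inverse of $\zeta$. Put $y_1=y(1/4)$, $y_2=y(3/4)$ and $\alpha_k=1/y_2$. Then
\begin{align*}
\int_0^\infty e^{-\alpha_ky}Q_j(y)c_k(j,y)dy
&=-q\int_0^{1/2}\big(e^{-\alpha_ky(s)}-e^{-\alpha_ky(1-s)}\big)\sin2\pi s\,ds\\
&\le-\frac q{2\pi}\big(e^{-y_1/y_2}-e^{-1}\big)\le-\frac q{2\pi e}\Big(1-\frac{y_1}{y_2}\Big),
\end{align*}
where the first inequality keeps only $s\le1/4$. By concavity of $M$,
\[
1-\frac{y_1}{y_2}\ge1-\frac{M(y_1)}{M(y_2)}\ge\frac q{2M(b_k')}.
\]
By \eqref{nj}, $n_j(\alpha_k)\ge\beta/M(b_k')$. Therefore \eqref{visits} gives
\begin{equation}\label{gain}
\alpha_kJ_{\alpha_k}^{\bu}[c_k]\le-\gamma_0,\qquad\text{where}\quad\gamma_0=\frac{\beta\eta^2}{4\pi e|C|^2}.
\end{equation}

\medskip\noindent\emph{Step 4: the cost.} We have $b_k\to\infty$ and $\alpha_k\to0$. By \eqref{visits} and \eqref{nj}, $\alpha J_\alpha^{\bu}[g]\to0$ for every bounded $g$ of compact support. So we can pass inductively to a subsequence, and relabel it, in such a way that the intervals are disjoint and, for $k\ge2$,
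\[
b_k\ge kL_k,\qquad\alpha_{k-1}b_k\ge k,\qquad\big|\alpha_kJ_{\alpha_k}^{\bu}[c_1+\dots+c_{k-1}]\big|\le\frac1k,
\]
where $L_k=k\big(1+\sum_{l<k}\|f_l\|\big)$.

Let $c=\sum_kc_k$. This is continuous and $|c|\le1$. Since $Y_t\le t$, the terms with $l\ge k$ vanish along the path up to time $b_k$. Their total contribution to $\alpha J_\alpha^{\bv}$ is thus at most $e^{-\alpha b_k}$ in absolute value. From \eqref{gain} and \eqref{debt} we get
\[
\alpha_kJ_{\alpha_k}^{\bu}(i_0)\le-\gamma_0+\frac1k+e^{-k-1},\qquad
\frac{V_{1/L_k}(i_0)}{L_k}\ge-\frac1k-e^{-k},\qquad
\bar V_{L_k}(i_0)\ge-\frac1k .
\]
Letting $k\to\infty$ proves the lemma.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Assume (B1) and (B2). The following statements are equivalent.
\begin{enumerate}
\item[(a)] $m_i(y)/a_i(y)\to0$ as $y\to\infty$ for every $i\in C$.
\item[(b)] For every bounded continuous cost and every $i\in S$, $\lim_{\alpha\to0}\alpha V_\alpha(i)$ exists.
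\item[(c)] For every bounded continuous cost and every $i\in S$, $\lim_{T\to\infty}\bar V_T(i)$ exists.
\item[(d)] For every bounded continuous cost and every $i\in S$,
\[
\inf_{\bv}\liminf_{T\to\infty}\bar J_T^{\bv}(i)=\inf_{\bv}\limsup_{T\to\infty}\bar J_T^{\bv}(i).
\]
\item[(e)] For every bounded continuous cost there are a constant $\rho$ and a deterministic stationary control $\bu^*$ such that
\[
\lim_{T\to\infty}\bar J_T^{\bu^*}(i)=\lim_{T\to\infty}\bar V_T(i)=\lim_{\alpha\to0}\alpha V_\alpha(i)=\rho\qquad\text{for all }i\in S.
\]
\end{enumerate}
When they hold, $\bu^*$ is average optimal and $\rho$ is given by \eqref{ratio}. Moreover, $\rho$ is the largest constant for which \eqref{hjb} has a solution on $C\times[0,\infty)$ that is $C^1$ in $y$ and satisfies $h^+(i,y)=o(a_i(y))$ as $y\to\infty$ for all $i\in C$.
\end{thm}
\begin{proof}
Assume (a). Then (B3) holds and $\theta=0$. Parts (i) and (iii) of Theorem \ref{exist} give $\bar J_T^{\bu^*}(i)\to\rho$ and $\bar V_T(i)\to\rho$, with $\rho$ as in \eqref{ratio}. By \eqref{abel} and $V_\alpha\le J_\alpha^{\bu^*}$, also $\alpha V_\alpha(i)\to\rho$. This is (e). Statement (e) contains (b) and (c). It implies (d) and the optimality of $\bu^*$, because $\bar J_T^{\bv}\ge\bar V_T$.

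If (a) fails, take the cost and the control of Lemma \ref{converse}. Then (b) fails at $i_0$. By \eqref{abel}, $\liminf_T\bar J_T^{\bu}(i_0)<0\le\limsup_T\bar V_T(i_0)$, so (c) and (d) fail too.

Finally, under (a) the solution in Theorem \ref{hjbthm} satisfies $h^+=o(a)$. If a constant $g$ admits such a solution, then Lemma \ref{verif} with $\eta=0$ gives $g\le\lim_T\bar V_T(i)=\rho$.
\end{proof}

\begin{rem}\label{check}
Condition \eqref{H} is checked state by state.
\begin{itemize}
\item It holds at $i$ if $\int_0^\infty G_i<\infty$, because $m_i(y)/a_i(y)\le\int_y^\infty G_i\big/\int_0^yG_i$. This is exactly the case in which the mean sojourn time in $i$ is bounded over all rules.
\item It holds at $i$ if $y\overline\lambda_i(y)\to\infty$. Indeed $a_i(y)\ge y$, and $m_i(y)\le y/(\kappa-1)$ whenever $s\overline\lambda_i(s)\ge\kappa>1$ for all $s\ge y$.
\item If $\underline\lambda_i(y)=\kappa_1/(1+y)$ and $\overline\lambda_i(y)=\kappa_2/(1+y)$, then $m_i\equiv\infty$ for $\kappa_2\le1$, and $m_i/a_i\to(1-\kappa_1)^+/(\kappa_2-1)$ for $\kappa_2>1$.
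\end{itemize}
For the machine \eqref{machine}, it follows that \eqref{H} holds for $\gamma<1$ and fails for $\gamma=1$. It also fails for $\gamma>1$, where $m_i\equiv\infty$.
\end{rem}

Our first example shows that Case 2 of Lemma \ref{key} cannot be avoided.

\begin{ex}\label{exnull}
Let $S=\{1,2\}$, $U=[0,1]$ and $\lambda_{12}=\lambda_{21}=u$. Then $m_i=1$ and $a_i(y)=y$, so \eqref{H} holds. Let $c(i,y,u)=b(y)$, where $b$ is continuous with values in $(0,1]$, and $R^{-1}\int_0^Rb$ has lower limit $0$ and upper limit $1$.

The rule which uses $u=0$ up to age $R$ and $u=1$ afterwards has $\tau=R+1$ and $\varphi\le1+\int_0^Rb$. Hence $\rho=0$, $x=0$ solves \eqref{acoe}. By Theorem \ref{main}, some deterministic stationary control has average cost $0$. By the renewal reward theorem, a stationary control with finite mean sojourn times in both states has positive average cost. So every optimal stationary control has a sojourn time of infinite mean.

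The solution given by Theorem \ref{hjbthm} is $h(i,y)=-\int_0^yb$. For $y>0$ the only minimiser in \eqref{hjb} is $u=0$, and this control has average cost $1$. Finally, \eqref{old} has no solution for any constant $g$ in place of $\rho$. Adding its two components would give $\inf_r(\varphi-g\tau)=0$, whereas this infimum is positive for $g\le0$ and equals $-\infty$ for $g>0$.
\end{ex}

\begin{ex}\label{exsharp}
The bound in Theorem \ref{exist}(iii) is attained for every $\theta\in(0,\infty)$. Let $S=\{1,2\}$, $U=[0,1]$, $\lambda_{12}=\lambda_{21}=\kappa u/(1+y)$ with $\kappa>1$, and $c=u$. Then $\theta=1/(\kappa-1)$. For $r\in\cR_i$ we have $(1+y)Q_i^r(y)\to0$, and integrating the derivative of this function gives $\kappa\varphi=\tau+1$. Since $\tau$ can be arbitrarily large, $\rho=1/\kappa$. The action $u=0$ shows that $\bar V_T=0=\rho-\theta(1-\rho)$.
\end{ex}

The last example shows that the zero in \eqref{Hweak} cannot be replaced by any positive number, even if one asks only for nearly optimal stationary controls.

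\begin{ex}\label{exgap}
Let $S=\{0,1,2\}$, $U=[0,1]$, $\kappa\ge1$, and let the nonzero rates be
\[
\lambda_{01}=u,\qquad\lambda_{02}=1-u,\qquad\lambda_{10}=\lambda_{20}=\frac{\frac12+\kappa u}{1+y}.
\]
By Remark \ref{check}, $\vartheta(y)\to\theta=1/(2\kappa-1)$, which is arbitrarily small for large $\kappa$. Let $L\ge20$. Let $\chi_1:\mathbb R\to[0,1]$ be continuous and $2L$-periodic, equal to $1$ on $[1,9]$ and to $0$ on $[10,2L]$. Put $\chi_2(s)=\chi_1(s-L)$ and
\[
c(0,y,u)=1,\qquad c(i,y,u)=\max\{u,\chi_i(\log(1+y))\},\quad i=1,2 .
\]
The initial state is $0$. We show that a time-dependent control has average cost at most $2e^{-(L-10)/4}$, while every stationary control, relaxed or not, has average cost at least $\eps:=1/(7\kappa L)$. For large $L$ this is a positive gap.

\medskip\noindent\emph{A time-dependent control.} Use $u=0$ in states $1$ and $2$. For each $t$, one of the $\chi_i$ vanishes within distance $L/2-5$ of $\log(1+t)$. In state $0$ at time $t$, choose the action that leads to this $i$.

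The entrances into $\{1,2\}$ form a delayed renewal process whose inter-renewal times have tail asymptotic to $y^{-1/2}$. Let $A_t$ be the time since the last renewal. For such a tail, the Dynkin--Lamperti theorem \cite[Section XIV.3]{Fel} states that $A_t/t$ converges in law to $\sin^2\Theta$, with $\Theta$ uniform on $[0,\pi/2]$. The fraction of time spent in state $0$ tends to zero by the strong law. When $X_t\ne0$, the cost vanishes unless
\[
\Big|\log\frac{1+A_t}{1+t-A_t}\Big|\ge\frac L2-5 .
\]
The probability of this event tends to $\frac4\pi\arctan e^{-(L-10)/4}\le2e^{-(L-10)/4}$.

\medskip\noindent\emph{Stationary controls.} Suppose that a stationary $\bu$ has average cost less than $\eps$. For $i=1,2$, let $Q_i(y)$, $u_i(y)$ and $c_i(y)$ be its survival function, mean action and mean cost rate in state $i$. Put $p_i^\alpha=\int_0^\infty e^{-(1+\alpha)y}\lambda_{0i}(y,\bu(0,y))dy$ and $p_i=p_i^0$. Regeneration at state $0$ gives
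\[
\alpha J_\alpha^{\bu}(0)=\frac{(1+\alpha)^{-1}+\sum_ip_i^\alpha\int_0^\infty e^{-\alpha y}Q_ic_i\,dy}{(1+\alpha)^{-1}+\sum_ip_i^\alpha\int_0^\infty e^{-\alpha y}Q_i\,dy}.
\]
Since $0\le c\le1$, deleting the two terms $(1+\alpha)^{-1}$ does not increase the quotient. Also $p_i^\alpha=p_i(1+o(1))$. So by \eqref{abel}, for small $\alpha$,
\begin{equation}\label{lap}
\sum_ip_i\int_0^\infty e^{-\alpha y}Q_ic_i\,dy\le\eps\sum_ip_i\int_0^\infty e^{-\alpha y}Q_i\,dy .
\end{equation}
With all integrals over $0\le y\le e^s-1$, define
\[
M_i(s)=p_i\int Q_i,\qquad K_i(s)=p_i\int Q_iu_i,\qquad N(s)=\sum_ip_i\int Q_ic_i,
\]
and $M=M_1+M_2$. Take $\alpha=1/(e^s-1)$ in \eqref{lap}. The left side is at least $N(s)/e$, and the right side is at most $\eps M(s)$ by Jensen's inequality. Thus $K_1+K_2\le N\le e\eps M$ for large $s$.

Integrating $((1+y)Q_i)'=(\frac12-\kappa u_i)Q_i$ gives
\[
M_i'=p_i+\tfrac12M_i-\kappa K_i .
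\]
It follows that $M'\ge M/4$ for large $s$. Hence $M\to\infty$, and for large $s$,
\[
M(s-8)\le e^{-2}M(s),\qquad\Big|\Big(\frac{M_1}M\Big)'\Big|\le\frac{1+\kappa N}M\le3\kappa\eps=\frac3{7L}.
\]
Let $s=9+2nL$ with $n$ large. As $\chi_1=1$ on $[s-8,s]$,
\[
M_1(s)\le M(s-8)+N(s)\le(e^{-2}+e\eps)M(s)\le\tfrac14M(s).
\]
In the same way $M_2(s+L)\le\frac14M(s+L)$. So $M_1/M$ increases by at least $1/2$ over $[s,s+L]$, while the bound on its derivative allows at most $3/7$. This contradiction proves the claim.
\end{ex}

\section{Conclusions}
For finite, weakly communicating models with continuous age-dependent rates, the long-run value exists for all bounded continuous costs exactly when $m_i=o(a_i)$ on the communicating class. This condition involves only the smallest and the largest total jump rate, and it replaces all the rate bounds in the average cost theorem of \cite{GS}. Under it, the HJB equation has a classical solution and determines the value, and a deterministic stationary control is optimal among history-dependent controls. That control cannot always be read off from the HJB equation.

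Some questions remain. For the upper average cost alone, \eqref{Hweak} is sufficient for a stationary optimal control, and Example \ref{exgap} shows that its right hand side cannot be increased. We do not claim that it is necessary in each individual model. Our proofs also use the finiteness of $S$, weak communication and the boundedness of the cost. Countable state spaces, several closed classes and costs growing with the age are not covered.

\begin{thebibliography}{99}
\bibitem{Bal} E. J. Balder, Elimination of randomization in statistical decision theory reconsidered, \emph{J. Multivariate Anal.} 16 (1985), 260--264.
\bibitem{BC} E. Bandini and F. Confortola, Optimal control of semi-Markov processes with a backward stochastic differential equations approach, arXiv:1311.1063.
\bibitem{Bat} J. Bather, Optimal decision procedures for finite Markov chains. Part II: Communicating systems, \emph{Adv. Appl. Probab.} 5 (1973), 521--540.
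\bibitem{BFZ} C. J. Bishop, E. A. Feinberg and J. Zhang, Examples concerning Abel and Ces\`aro limits, \emph{J. Math. Anal. Appl.} 420 (2014), 1654--1661.
\bibitem{CD1} O. L. V. Costa and F. Dufour, Average continuous control of piecewise deterministic Markov processes, \emph{SIAM J. Control Optim.} 48 (2010), 4262--4291; arXiv:0809.0477.
\bibitem{CD2} O. L. V. Costa and F. Dufour, The vanishing approach for the average continuous control of piecewise deterministic Markov processes, arXiv:0812.0820.
\bibitem{Davis} M. H. A. Davis, \emph{Markov Models and Optimization}, Chapman and Hall, 1993.
\bibitem{DWW} A. Dvoretzky, A. Wald and J. Wolfowitz, Elimination of randomization in certain statistical decision procedures and zero-sum two-person games, \emph{Ann. Math. Statist.} 22 (1951), 1--21.
\bibitem{FHT} A. Federgruen, A. Hordijk and H. C. Tijms, Denumerable state semi-Markov decision processes with unbounded costs, average cost criterion, \emph{Stochastic Process. Appl.} 9 (1979), 223--235.
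\bibitem{Fel} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.
\bibitem{FR} L. Fisher and S. M. Ross, An example in denumerable decision processes, \emph{Ann. Math. Statist.} 39 (1968), 674--675.
\bibitem{GS} M. K. Ghosh and S. Saha, Optimal control of Markov processes with age-dependent transition rates, arXiv:1409.4028.
\bibitem{Gor} D. Goreac, Asymptotic control for a class of piecewise deterministic Markov processes associated to temperate viruses, arXiv:1505.07557.
\bibitem{GH} X. Guo and O. Hern\'andez-Lerma, \emph{Continuous-Time Markov Decision Processes: Theory and Applications}, Springer, 2009.
\bibitem{Jas} A. Ja\'skiewicz, On the equivalence of two expected average cost criteria for semi-Markov control processes, \emph{Math. Oper. Res.} 29 (2004), 326--338.
\bibitem{Sch} P. J. Schweitzer, Iterative solution of the functional equations of undiscounted Markov renewal programming, \emph{J. Math. Anal. Appl.} 34 (1971), 495--501.
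\end{thebibliography}

\end{document}
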